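# Counterfactual Learning for Machine Translation: Near-Ties and the Optimality of Deterministic Logging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deployed translation systems show users their top-scoring output, so their feedback logs contain no randomization. We prove that, for smoothly distributed inputs, gradient-based learning needs neither randomization nor a parametric reward model. The gradient of the deterministic propensity matching objective converges to one half of the true policy gradient, with an error bound that is polynomial in the output length. For deciding whether an update direction improves a system with Lipschitz rewards, the deterministic log is asymptotically minimax optimal among all adaptive logging policies, including the leading constant. If rewards are ordered consistently with some linear model, $O(\log T)$ deterministic deployments attain the minimax regret rate of learners that explore freely.

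## 1 Introduction

A translation service can collect user feedback at almost no cost, but it is reluctant to show anything except its best translation. The resulting logs lack the overlap that off-policy methods require (Langford et al., 2008). Lawrence et al. (2017a) nevertheless obtained similar gains from deterministic and stochastic logs, and conjectured that the randomness of the inputs supplies enough exploration for parameter optimization. Lawrence et al. (2017b) showed that two of the objectives used in those experiments have degenerate maximizers. They left the conjectured exploration effect unanalyzed.

Later work supports the conjecture when the form of the reward is known. Greedy learning succeeds on diverse inputs if a linear or generalized linear reward model is correct (Kannan et al., 2018; Bastani et al., 2021; Kim and Oh, 2024). Narita et al. (2023) evaluate policies consistently from deterministic logs, for a fixed set of actions whose reward differences are constant. Tanaka et al. (2026) exploit the randomness of clicks in ranking. For binary threshold decisions, regression discontinuity identifies the effect of moving the threshold (Dong and Lewbel, 2015; Ghosh and Wager, 2025), an idea that Lansdell and Kording (2023) use to train spiking neurons. Such designs are usually found to be less efficient than randomized ones. For local linear estimation, Kluger and Owen (2023) show that they need about 2.8 times as much data.

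The aim of this paper is to prove the conjecture in a smoothed input model, for exponentially large output spaces and nonparametric rewards, and to compare deterministic logging with the best possible exploration. Theorem 1 identifies what the objectives of Lawrence et al. (2017a) estimate. Theorem 2 shows that exploration has asymptotically no minimax value for certifying an ascent direction. Theorem 3 gives global convergence without exploration at the optimal regret rate.

Several ingredients are borrowed. Our counting of near-ties adapts the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006; Röglin and Teng, 2009). Decision-boundary formulas for gradients appear in supervised structured prediction (McAllester et al., 2010). The factor one half corresponds to the approximate propensity score of Narita et al. (2023) on a boundary. The rates are the classical nonparametric ones (Stone, 1980; Horowitz, 1992), and Theorem 2 uses the method of least favorable pairs (Donoho, 1994; Armstrong and Kolesár, 2018).

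## 2 Counterfactual Learning from a Deterministic Decoder

Outputs are assembled from $m$ parts, such as the edges of a translation hypergraph. An input is a pair $x=(z,\xi)$. The vector $\xi\in\mathbb R^m$ holds one continuous feature of each part, such as a language model score, and $z$ holds all other features. The output space $\mathcal Y(z)\subseteq\{0,1\}^m$ is any nonempty family of at most $K$ outputs with at most $L\ge1$ parts each. Outputs are scored by
$$S_w(x,y)=\xi^\top y+F_w(z,y),\qquad w\in\mathbb R^d .$$
The function $F_w$ may be a neural network and need not decompose over parts. We require only that $\phi=\nabla_wF_w$ satisfies $\|\phi\|\le R/2$, and that $\|\nabla^2_wF_w\|\le R^2/2$.

The system shows $y_w(x)=\arg\max_yS_w(x,y)$. An output $y$ receives feedback $\delta\in[0,1]$ with unknown conditional mean $r(x,y)$. The goal is to maximize
$$V(w)=\mathbb E\,r(x,y_w(x)).$$

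A deterministic log consists of independent tuples $(x_t,y_t,\delta_t)$, $t=1,\dots,n$, with $y_t=y_w(x_t)$. Let $\pi_w(y|x)\propto e^{\alpha S_w(x,y)}$ be the Gibbs model, and write $\pi_t=\pi_w(y_t|x_t)$ and $\bar\pi_t=\pi_t/(\frac1n\sum_u\pi_u)$. The *deterministic propensity matching* objective of Lawrence et al. (2017a), and its *reweighted* and *doubly controlled* variants, are
$$\hat V_{\rm DPM}=\frac1n\sum_t\delta_t\pi_t,\qquad \hat V_{\rm DPM+R}=\frac1n\sum_t\delta_t\bar\pi_t,$$
$$\hat V_{\hat c\,\rm DC}=\frac1n\sum_t\Big[\big(\delta_t-\hat c\,\hat\delta(x_t,y_t)\big)\bar\pi_t+\hat c\sum_y\hat\delta(x_t,y)\pi_w(y|x_t)\Big],\tag{1}$$
where $\hat\delta$ is a reward model and $\hat c$ is a scalar. We evaluate their gradients at the logging weights, with the log held fixed.

We make two assumptions, for an integer $k\ge1$ and a number $J\ge1$. Write $x_{-e}$ for the input without $\xi_e$.

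**(A1)** Given $x_{-e}$, the feature $\xi_e$ has a density $p_e$ with $|p_e^{(j)}|\le J^{j+1}Q_e$ for $0\le j\le k$, where $Q_e(t)=1/m+\int_t^\infty p_e$.

**(A2)** For all $e$ and $1\le j\le k$, we have $|\partial^jr/\partial\xi_e^j|\le J^j$.

Derivatives of order $k$ are almost-everywhere derivatives of Lipschitz functions. For $k=1$, (A2) just says that $r$ is Lipschitz in each $\xi_e$. Its dependence on $z$ and $y$ is arbitrary. Throughout, $C$ denotes constants that depend only on $k$.

Assumption (A1) holds for *any* input distribution once $\xi$ is perturbed by independent $N(0,\sigma^2I)$ noise, with $J=\max\{1,C\sqrt{\log 2m}/\sigma\}$. Since (A1) is preserved by shifts and mixtures, it suffices by scaling to check the standard normal density $p$, for which $|p^{(j)}(t)|\le C(1+|t|)^jp(t)$. For $t\le1$ this is bounded, and $Q$ is bounded below. For $1\le t\le2\sqrt{\log2m}$, use $p(t)\le2t\int_t^\infty p$. For larger $t$ it is at most $Ce^{-t^2/4}\le C/m$.

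Our bounds are stated in terms of
$$A=RJL\ell,\qquad \ell=1+\log K .$$
We may take $\log K\le L\log(m+1)$. In the Gaussian example, $A$ is therefore polynomial in $R$, $L$, $\log m$ and $1/\sigma$.

## 3 Implicit Exploration in Counterfactual Learning

**Gradients from a deterministic log.** Although the maximizer of DPM is degenerate, its gradient at the logging weights points in the right direction.

**Theorem 1.** *Assume (A1) and (A2), and let $\alpha=12JL\ell\,n^{1/3}$.*

*(a)* $\mathbb E\|2\nabla\hat V_{\rm DPM}-\nabla V(w)\|^2\le CA^2n^{-2/3}$.

*(b) Fix $\hat c$ and a model $\hat\delta$ with values in $[0,1]$ that satisfies (A2). Let $V_{\hat\delta}(w)=\mathbb E\,\hat\delta(x,y_w(x))$. Up to errors $O_P(n^{-1/3})$,*
$$\nabla\hat V_{\rm DPM+R}=\tfrac12\nabla V,\qquad \nabla\hat V_{\hat c\,\rm DC}=\tfrac12\nabla V+\tfrac{\hat c}2\nabla V_{\hat\delta}.$$

*(c) The estimator $\hat g$ obtained by averaging (8) below over the log satisfies* $\mathbb E\|\hat g-\nabla V(w)\|^2\le CA^2n^{-2k/(2k+1)}$.

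For gradient estimation, the right propensity of a deterministically logged output is thus $1/2$. In particular, doubling the first term of (1) makes its gradient consistent even when $\hat\delta$ is wrong.

The proof attaches each near-tie to a single part. Fix $w$. By (A1), scores are almost surely distinct. Rank the outputs as $y_{(1)},y_{(2)},\dots$, and let $\gamma_j$ be the score gap between $y_{(1)}$ and $y_{(j)}$, with $\gamma_j=\infty$ if there is no $j$th output.

**Definition 1.** Suppose part $e$ occurs in some but not all outputs. Let $y_e^+$ and $y_e^-$ be the best outputs with and without $e$. We call $e$ a *pivot* if it is the lowest-indexed part on which they differ. Put
$$u_e=S_w(x,y_e^+)-S_w(x,y_e^-)=\xi_e-\tau_e,\qquad D_e=\phi(z,y_e^+)-\phi(z,y_e^-).$$
Let $x^e(u)$ be $x$ with $\xi_e$ replaced by $\tau_e+u$. We write $\langle X_e\rangle=\mathbb E\sum_{e\text{ pivot}}X_e$.

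The quantities $y_e^\pm,\tau_e,D_e$, and whether $e$ is a pivot, depend only on $x_{-e}$. One of $y_e^\pm$ is $y_{(1)}$. We call the other the *rival* at $e$, and its gap is $|u_e|$. A rival determines its pivot, so distinct pivots have distinct rivals. The runner-up $y_{(2)}$ is the rival at the first part where it differs from $y_{(1)}$, and that part is a pivot.

Since $\xi_e>\tau_e$ means $e\in y_{(1)}$, and since $|Q_e'|\le JQ_e$,
$$\langle Q_e(\tau_e)\rangle\le1+L\le2L,\qquad Q_e(t+u)\le e^{J|u|}Q_e(t).\tag{2}$$
Put $q_e^\pm(u)=r(x^e(u),y_e^\pm)\,p_e(\tau_e+u)$. Leibniz's rule gives
$$|(q_e^\pm)^{(j)}(u)|\le2^jJ^{j+1}e^{J|u|}Q_e(\tau_e),\qquad0\le j\le k.\tag{3}$$

We first show that near-ties of three outputs are a second-order effect, whatever the number of outputs or parts.

**Lemma 1.** *Let $N_h$ be the number of pivots with $|u_e|\le h$. For all $h>0$,*
$$\mathbb EN_h\le4JLh\,e^{Jh},\qquad \mathbb E[N_h(N_h-1)]\le C(JLh)^2e^{6Jh},$$
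$$P(\gamma_2\le h)\le CJLh,\qquad P(\gamma_3\le h)\le C(JLh)^2.$$

*Proof.* The first bound follows from (A1) and (2). It implies the third, which is trivial when $Jh>1$.

For parts $e<f$, split the outputs into four classes by their coordinates at $e$ and $f$. Let $M_{00},M_{10},M_{01},M_{11}$ be the best scores in these classes. Let $\mathcal B_{ef}$ be the event that three of them are within $h$ of the top score.

Any three distinct binary vectors are distinguished by two coordinates, so $\gamma_3\le h$ implies some $\mathcal B_{ef}$. Moreover, suppose $N_h$ counts both $e$ and $f$. The rival at $e$ differs from $y_{(1)}$ at $e$, while the rival at $f$ agrees with it at $e$ and differs at $f$. Hence $\mathcal B_{ef}$ occurs. It therefore suffices to prove
$$\sum_{e<f}P(\mathcal B_{ef})\le C(JLh)^2e^{6Jh}.\tag{4}$$

Fix one of the four triples of classes, and condition on all of $x$ except $(\xi_e,\xi_f)$. Two classes in the triple differ only at $e$, and their best scores differ by $\xi_e-t$. Two differ only at $f$, and their best scores differ by $\xi_f-t'$. Here $t$ and $t'$ are fixed by the conditioning. Define
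$$I=\{|\xi_e-t|\le h\},\qquad T=\{\xi_e>t+2h\},$$
and define $I',T'$ in the same way from $\xi_f,t'$. If no value of $(\xi_e,\xi_f)$ puts the triple within $h$ of the top, take all four events to be empty.

The triple can be within $h$ of the top only on $I\cap I'$. With $c=2Jhe^{3Jh}$, (A1) and (2) give $P(I|x_{-e})\le c\,(P(T|x_{-e})+1/m)$. Applying this bound and then its analogue for $f$,
$$P(I\cap I')\le c\,\mathbb E\big[(1_T+\tfrac1m)1_{I'}\big]\le c^2\,\mathbb E\big[(1_T+\tfrac1m)(1_{T'}+\tfrac1m)\big].\tag{5}$$

We now count, for a fixed input, the pairs for which these events occur. On $T$, part $e$ belongs to the best output with a prescribed coordinate at $f$. For each $f$ this allows at most $L$ values of $e$. Hence $\sum_{e<f}1_T\le mL$, and likewise for $T'$. On $T\cap T'$ there are two cases.

- The triple contains class $11$. Compare with a value of $(\xi_e,\xi_f)$ at which the triple is within $h$ of the top. Both coordinates have risen by more than $h$, so class $11$ has gained more than $h$ on every other class. Thus $y_{(1)}$ contains both $e$ and $f$.
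- The triple is $\{00,10,01\}$. Then $M_{10}$ and $M_{01}$ exceed $M_{00}$. Thus $y_{(1)}$ contains one of the two parts, and the best output avoiding that part contains the other.

In either case at most $L^2$ pairs qualify. Summing (5) gives at most $c^2(L^2+2L+1)$ for each triple, which proves (4). ∎

Next we express the true gradient as a sum over pivots.

**Lemma 2.** *$V$ is differentiable, and*
$$\nabla V(w)=\big\langle(q_e^+(0)-q_e^-(0))D_e\big\rangle.\tag{6}$$
*Moreover, $\|\nabla V\|\le2RJL$, and $\nabla V$ is $\beta$-Lipschitz with $\beta=C(RJL)^2$.*

*Proof.* Let $G$ be the right side of (6). By (2) and (3), $\|G\|\le2RJL$. For $v\in\mathbb R^d$ and $h=R\|v\|$, we claim that
$$|V(w+v)-V(w)-G^\top v|\le C(JLh)^2.\tag{7}$$
This is immediate if $JLh>1$, so assume $JLh\le1$.

Moving to $w+v$ changes every score difference by at most $h$. Let $c_e$ be the change in the difference between $y_e^+$ and $y_e^-$. It depends only on $x_{-e}$, and $|c_e-v^\top D_e|\le h^2/2$. Set
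$$X=\sum_{e\text{ pivot}}\big(r(x,y_e^+)-r(x,y_e^-)\big)\big(1\{u_e+c_e>0\}-1\{u_e>0\}\big).$$
If $\gamma_3>h$, only the runner-up can overtake the winner, so $X=r(x,y_{w+v}(x))-r(x,y_w(x))$ almost surely. In all cases $|X|\le N_h\le1+N_h(N_h-1)$. Lemma 1 therefore shows that $\mathbb EX$ is within $C(JLh)^2$ of $V(w+v)-V(w)$. Integrating over each $\xi_e$,
$$\mathbb EX=\Big\langle\int_{-c_e}^0(q_e^+(u)-q_e^-(u))\,du\Big\rangle.$$
By (2) and (3), this is within $CJ^2Lh^2$ of $G^\top v$. This proves (7), and hence (6).

Finally, let $\|v'\|=\|v\|$. Apply (7) to the steps $v$ and $v+v'$ from $w$, and to the step $v'$ from $w+v$. Subtracting gives $|(\nabla V(w+v)-\nabla V(w))^\top v'|\le C(RJL)^2\|v\|^2$. ∎

*Proof of Theorem 1.* (a) Put $s=n^{-1/3}$, $Z=\sum_je^{-\alpha\gamma_j}$ and $\rho_j=\min\{1,Ke^{-\alpha\gamma_j}\}$. If $\mathsf E$ is an independent standard exponential variable, then $\rho_j=P(\alpha\gamma_j\le\log K+\mathsf E\mid x)$. Lemma 1 thus gives $\mathbb E\rho_2\le Cs$ and $\mathbb E\rho_3\le Cs^2$. We have
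$$\nabla\pi_w(y_{(1)}|x)=\frac\alpha{Z^2}\sum_{j\ge2}e^{-\alpha\gamma_j}\big(\phi(z,y_{(1)})-\phi(z,y_{(j)})\big).$$
Its norm is at most $\alpha R\rho_2$, so its second moment is at most $CA^2/s$.

Let $\kappa(u)=e^{-|u|}/(1+e^{-|u|})^2$ be the logistic density, and compare this gradient with
$$\Gamma=\sum_{e\text{ pivot}}\alpha\kappa(\alpha u_e)\,\mathrm{sign}(u_e)D_e.$$
The runner-up terms of the two sums differ by at most $2\alpha R\rho_3$. The remaining Gibbs terms total at most $\alpha R\rho_3$. Since $\kappa(u)\le e^{-|u|}$, the remaining terms of $\Gamma$ total at most
$$\alpha R\int_0^\infty\alpha e^{-\alpha h}(N_h-1)_+\,dh.$$
By Lemma 1 and $\alpha\ge12J$, this has expectation at most $C\alpha R(JL/\alpha)^2$. Altogether, $\mathbb E\|\nabla\pi_w(y_{(1)}|x)-\Gamma\|\le CAs$.

The log contains $y_e^+$ when $u_e>0$ and $y_e^-$ when $u_e<0$. Hence
$$\mathbb E[\delta\Gamma]=\Big\langle D_e\int_0^\infty\alpha\kappa(\alpha u)\big(q_e^+(u)-q_e^-(-u)\big)\,du\Big\rangle.$$
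Since $\int_0^\infty\kappa=\frac12$, equations (2), (3) and (6) put this within $CRJ^2L/\alpha\le CAs$ of $\frac12\nabla V$. The mean squared error is therefore at most $CA^2(s^2+1/(ns))$, which proves (a).

(b) The normalizer $\frac1n\sum_t\pi_t$ equals $1-O_P(s)$, because $1-\pi_w(y_{(1)}|x)\le\rho_2$. Its gradient is $O_P(s)$, by (a) with $\delta\equiv1$. The quotient rule gives the claim for DPM+R. Applying (a) also to $\hat\delta$ shows that the first term of (1) contributes $\frac12(\nabla V-\hat c\nabla V_{\hat\delta})+O_P(s)$.

For the second term, index outputs by rank and write
$$\sum_y\hat\delta(x,y)\nabla\pi_w(y|x)=\alpha\sum_{i<j}\pi_{(i)}\pi_{(j)}(\hat\delta_{(i)}-\hat\delta_{(j)})(\phi_{(i)}-\phi_{(j)}).$$
The norm is at most $\alpha R\rho_2$, and the terms with $j\ge3$ total at most $\alpha R\rho_3$. As in (a), up to expected error $CAs$ we may replace this expression by
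$$\sum_{e\text{ pivot}}\alpha\kappa(\alpha u_e)\big(\hat\delta(x,y_e^+)-\hat\delta(x,y_e^-)\big)D_e.$$
Both outputs now appear on both sides of the tie, and $\int_{\mathbb R}\kappa=1$. The average over the log is therefore $\nabla V_{\hat\delta}+O_P(s)$, which proves (b).

(c) Let $\psi$ be a polynomial on $[0,1]$, extended by zero, with $\int\psi=1$ and $\int u^j\psi(u)\,du=0$ for $1\le j<k$. Put $s=n^{-1/(2k+1)}$ and $h=s/(JL)$, and define
$$g=\frac\delta h\sum_{e\text{ pivot}}\psi(|u_e|/h)\,\mathrm{sign}(u_e)D_e.\tag{8}$$
Then $\mathbb Eg=\langle D_e\int_0^1\psi(u)(q_e^+(hu)-q_e^-(-hu))\,du\rangle$. Taylor's theorem with (2) and (3) bounds the bias by $CAs^k$. Lemma 1 gives $\mathbb E\|g\|^2\le CR^2h^{-2}\mathbb EN_h^2\le CA^2/s$. Averaging over the log proves (c). ∎

It follows that any system with $\nabla V(w)\ne0$ can be improved from a large enough log of its own outputs. By Lemma 2,
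$$V(w+\hat g/\beta)-V(w)\ge\frac{\|\nabla V(w)\|^2-\|\hat g-\nabla V(w)\|^2}{2\beta}.$$
Over $N$ such updates, each on a fresh log of size $n$, the average of $\mathbb E\|\nabla V\|^2$ is at most $2\beta/N+CA^2n^{-2k/(2k+1)}$.

**The value of exploration.** One might expect stochastic logging to save at least a constant factor. We now show that it does not, when rewards are Lipschitz and the task is to decide whether a direction improves the system.

**Definition 2.** Fix an input distribution satisfying (A1) with $k=1$, weights $w$, a unit vector $v$, and $\Lambda>0$. Feedback is *admissible* if it lies in $[0,1]$, its mean is $\Lambda$-Lipschitz in each $\xi_e$, and $|v^\top\nabla V(w)|\ge\varepsilon$. A learner who knows the input distribution must report the sign of $v^\top\nabla V(w)$ after $n$ interactions.

Let $\mathrm{err}_{\rm det}(n,\varepsilon)$ be the minimax error probability over admissible feedback when $y_t=y_w(x_t)$. Let $\mathrm{err}_{\rm any}(n,\varepsilon)$ be the same quantity when the learner may choose each $y_t\in\mathcal Y(z_t)$ by any randomized rule, after seeing $x_t$ and all earlier data.

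**Theorem 2.** *Suppose that $\Theta=\langle p_e(\tau_e)|v^\top D_e|^{3/2}\rangle$ is positive. If $n\to\infty$ and $n\varepsilon^3\to\zeta\in(0,\infty)$, then*
$$\lim\mathrm{err}_{\rm det}(n,\varepsilon)=\lim\mathrm{err}_{\rm any}(n,\varepsilon)=\Phi(-\varsigma),\qquad\varsigma=\sqrt{\frac{\zeta}{3\Lambda\Theta^2}},$$
*where $\Phi$ is the standard normal distribution function.*

*Proof.* We may increase $J$ so that $J\ge\Lambda$. Since $\mathrm{err}_{\rm any}\le\mathrm{err}_{\rm det}$, we bound $\mathrm{err}_{\rm det}$ from above and $\mathrm{err}_{\rm any}$ from below.

*Upper bound.* Put $h=\varepsilon/(2\Lambda\Theta)$ and $h_e=h|v^\top D_e|^{1/2}$. Let $\theta_e(u)=\min\{2,p_e(\tau_e)/p_e(\tau_e+u)\}$, with value $2$ if the denominator vanishes. The learner reports the sign of $\sum_tU_t$, where
$$U=(\delta-\tfrac12)\sum_{e\text{ pivot}}\mathrm{sign}(v^\top D_e)\,\mathrm{sign}(u_e)\,(h_e-|u_e|)_+\,\theta_e(u_e).$$

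When we integrate over $\xi_e$, the factor $\theta_e$ turns the density into $\min\{p_e(\tau_e),2p_e(\tau_e+u)\}$. This differs from $p_e(\tau_e)$ by at most $2J^2|u|$, and for each $x_{-e}$ it equals $p_e(\tau_e)$ when $|u|$ is small enough. By dominated convergence, uniformly in $r$,
$$\mathbb EU=\Big\langle p_e(\tau_e)\,\mathrm{sign}(v^\top D_e)\int_0^{h_e}(h_e-u)\big[r(x^e(u),y_e^+)-r(x^e(-u),y_e^-)\big]du\Big\rangle+o(h^3).$$
The square bracket is within $2\Lambda u$ of its value at $0$. If $v^\top\nabla V\ge\varepsilon$, then (6) yields
$$\mathbb EU\ge\tfrac12h^2\varepsilon-\tfrac13\Lambda\Theta h^3-o(h^3)=\tfrac23\Lambda\Theta h^3-o(h^3).$$

For the second moment we use $(\delta-\frac12)^2\le\frac14$. Products of distinct pivot terms contribute $O(h^4)$ by Lemma 1. In the diagonal terms, $\theta_e(u)^2p_e(\tau_e+u)$ is at most $2p_e(\tau_e)$ and tends to $p_e(\tau_e)$ as $u\to0$. Hence
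$$\mathbb EU^2\le\tfrac14\big\langle\tfrac23h_e^3\,p_e(\tau_e)\big\rangle+o(h^3)=\tfrac16\Theta h^3+o(h^3).$$

For $\sum_tU_t$, the squared lower bound on the mean divided by the upper bound on the variance tends to $\lim\frac83\Lambda^2\Theta nh^3=\varsigma^2$. Also, $|U|=O(h)\to0$ uniformly. Given any sequence of admissible feedback distributions with positive sign, pass to a subsequence on which the variance of the sum converges. Lindeberg's theorem bounds the limiting error by $\Phi(-\varsigma)$; if the variance tends to zero, Chebyshev's inequality does so. The negative sign is symmetric.

*Lower bound.* Fix $\eta>0$ and now put $h=(1+\eta)\varepsilon/(2\Lambda\Theta)$. Suppressing $x$, $z$ and $w$, define for distinct outputs
$$B_{yy'}=\Big(\min\Big\{h\,|v^\top(\phi(y)-\phi(y'))|^{1/2}-|S(y)-S(y')|,\ \ \min\{S(y),S(y')\}-\max_{y''\ne y,y'}S(y'')\Big\}\Big)_+,$$
$$\Delta(x,y)=\Lambda\sum_{y'\ne y}\mathrm{sign}\big(v^\top(\phi(y)-\phi(y'))\big)B_{yy'}.$$
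Each $B_{yy'}$ is the positive part of a minimum of score differences plus constants. Such differences have slope $0$ or $\pm1$ in each $\xi_e$, so $B_{yy'}$ is $1$-Lipschitz in each $\xi_e$.

The function $B_{yy'}$ is positive only where $y$ and $y'$ score strictly above all other outputs. These open sets are disjoint for distinct pairs, so any segment joining two of them contains a point where all terms vanish. Thus $\Delta$ is $\Lambda$-Lipschitz in each $\xi_e$.

Consider Bernoulli feedback with means $r_\pm=\frac12\pm\Delta$. The best output with $e$ and the best output without $e$ are almost surely unique, so $\gamma_3(x^e(0))>0$ almost surely. By (6) and dominated convergence,
$$v^\top\nabla V_\pm=\pm2\Lambda\big\langle p_e(\tau_e)\,|v^\top D_e|\min\{h_e,\gamma_3(x^e(0))\}\big\rangle=\pm(1-o(1))(1+\eta)\varepsilon.$$
Both hypotheses are therefore admissible for large $n$.

For every output $y$ we have $\Delta(x,y)=c\,\Delta(x,y_{(1)})$ with a known $c\in\{1,-1,0\}$. Under both hypotheses, feedback on $y$ can thus be simulated from feedback on $y_{(1)}$ by keeping the bit, flipping it, or replacing it with a fair coin. Every adaptive logging policy can consequently be simulated from the deterministic log, and it suffices to bound the error for that log.

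Write $\Delta_1=\Delta(x,y_{(1)})$. At the pivot of the runner-up, $|\Delta_1|\le\Lambda(h_e-|u_e|)_+$, so $\mathbb E\Delta_1^2\le\frac23\Lambda^2\Theta h^3+o(h^3)$. Every subsequence therefore has a further subsequence on which $4n\mathbb E\Delta_1^2\to\varsigma_0^2$, with $0\le\varsigma_0\le(1+\eta)^{3/2}\varsigma$.

The log-likelihood ratio $\mathcal L$ is a sum of independent copies of $(2\delta-1)\log\frac{1+2\Delta_1}{1-2\Delta_1}$. These terms are uniformly $O(h)$. Under $r_+$ they have mean $(8+o(1))\mathbb E\Delta_1^2$ and variance $(16+o(1))\mathbb E\Delta_1^2$. Hence $\mathcal L$ converges in law to $N(2\varsigma_0^2,4\varsigma_0^2)$. The smallest average error of any test is $\frac12\mathbb E_+\min\{1,e^{-\mathcal L}\}$, which tends to $\Phi(-\varsigma_0)$. Letting $\eta\to0$ completes the proof. ∎

**Learning the best system.** The results so far are local. To reach a global optimum, we take a linear model $F_w=w^\top\phi(z,y)$ with weights in a compact convex set $W$. We assume that some weight vector orders outputs correctly, in a quantitative form of the condition of Manski (1975).

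**Definition 3.** Rewards are *ordered by* $w^*\in W$ if there is a function $a(x)\in(0,1]$, $J$-Lipschitz in each $\xi_e$, such that
$$r(x,y)-r(x,y')\ge a(x)\big(S_{w^*}(x,y)-S_{w^*}(x,y')\big)$$
whenever the right side is nonnegative and each of $y,y'$ maximizes $S_w(x,\cdot)$ for some $w\in W$. With pivots computed at $w$, put
$$H(w)=\big\langle p_e(\tau_e)\,a(x^e(0))\,D_eD_e^\top\big\rangle,\qquad\lambda=\inf_{w\in W}\lambda_{\min}(H(w)).$$

The difficulty of an input and the map from scores to ratings remain unknown, and both may vary from input to input. Regret over $T$ interactions is $TV(w^*)-\mathbb E\sum_{t\le T}r(x_t,y_t)$.

The learner sets $\nu=\lambda^2/(2\beta^2)$ and starts from any $w_0\in W$. In stage $i$ it deploys $y_{w_i}$ for $n_i=\lceil(1+\nu)^i\rceil$ interactions and computes $\hat g_i$ from that log. It then projects $w_i+(\lambda/\beta^2)\hat g_i$ onto $W$ to obtain $w_{i+1}$. For $k=1$ it may use $\hat g_i=2\nabla\hat V_{\rm DPM}$.

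**Theorem 3.** *Assume (A1), (A2), and that rewards are ordered by $w^*$.*

*(a) If $\lambda>0$, the learner uses at most $C(A^2/\lambda)^2\log2T$ deployments and has regret at most $C(A^2/\lambda)^4\,T^{1/(2k+1)}$.*

*(b) Suppose every $p_e$ is everywhere positive and $\xi$ has full support given $z$, as under Gaussian perturbation. Then $\lambda>0$, unless some $v\ne0$ makes $v^\top\phi(z,\cdot)$ constant on $\mathcal Y(z)$ for almost all $z$.*

*(c) For every $T$ and every learner, there is an instance with $A\le C$ and $\lambda\ge1/C$ on which the regret is at least $T^{1/(2k+1)}/C$. This holds even if the learner explores freely and afterwards sees feedback on every output.*

*Proof.* (a) At the input $x^e(0)$, both $y_e^+$ and $y_e^-$ maximize $S_w$. Their scores under $w^*$ therefore differ by $(w^*-w)^\top D_e$. Definition 3 and (6) give
$$\nabla V(w)^\top(w^*-w)\ge(w^*-w)^\top H(w)(w^*-w)\ge\lambda\|w-w^*\|^2.\tag{9}$$
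At $w=w^*$, Definition 3 applies to the tied outputs in both orders. Their rewards are then equal, so $\nabla V(w^*)=0$. Lemma 2 now gives $\|\nabla V(w)\|\le\beta\|w-w^*\|$ and $V(w^*)-V(w)\le\frac\beta2\|w-w^*\|^2$.

We may take the constant in $\beta$ to be at least $2$. Then $\lambda\le2R^2JL\le\beta$, so $\nu\le\frac12$. By (9),
$$\|w+(\lambda/\beta^2)\nabla V(w)-w^*\|^2\le(1-2\nu)\|w-w^*\|^2.$$
Let $\mathcal E_i=(\mathbb E\|w_i-w^*\|^2)^{1/2}$ and $\omega=(1+\nu)^{-k/(2k+1)}\ge1-\nu/2$. Projection does not increase the distance to $w^*$, so Theorem 1 gives
$$\mathcal E_{i+1}\le(1-\nu)\mathcal E_i+C\nu(A/\lambda)\,\omega^i.$$
Also, $\mathcal E_0\le\|\nabla V(w_0)\|/\lambda\le2A/\lambda$ by (9). Induction yields $\mathcal E_i\le C(A/\lambda)\omega^i$.

The last stage $I$ satisfies $(1+\nu)^{I-1}\le T$, which bounds the number of deployments. The regret is at most
$$\sum_{i\le I}\tfrac\beta2n_i\mathcal E_i^2\le\frac{C\beta A^2}{\lambda^2}\sum_{i\le I}(1+\nu)^{i/(2k+1)}\le\frac{C\beta A^2}{\lambda^2\nu}\,T^{1/(2k+1)}.$$
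Since $\beta\le CA^2$, this proves (a).

(b) By Lemma 2 with $k=1$, column $j$ of $H(w)/R$ is the policy gradient for the reward $\frac12+a\phi_j/R$. Hence $H$ is continuous, and by compactness it suffices to show that each $H(w)$ is positive definite.

Suppose $v^\top H(w)v=0$. Then $v^\top D_e=0$ at all pivots almost surely, so $v^\top\phi$ almost surely agrees on $y_{(1)}$ and $y_{(2)}$. By full support, for almost every $z$ it agrees on every pair that is strictly first and second for some $\xi$.

Every output $y$ wins on an open set of $\xi$, namely around a large multiple of $2y-\mathbf 1$. Three distinct binary vectors are affinely independent, so three-way ties have codimension two. Along a generic segment between two such open sets, the winner therefore changes only by swapping with the runner-up. Thus $v^\top\phi(z,\cdot)$ is constant.

(c) Take $m=1$, $\mathcal Y=\{0,1\}$, $\xi\sim N(0,1)$, $S_w=y(\xi+w)$ and $W=[-1,1]$. Let $b$ be a smooth function with values in $[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $h=T^{-1/(2k+1)}$ and $\varepsilon=ch^k$, where $0<c\le1$ and $c\|b'\|_\infty\le\frac12$. Use independent Bernoulli feedback with means
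$$r_\pm(\xi,0)=\tfrac12,\qquad r_\pm(\xi,1)=\tfrac12+\tfrac14\tanh\big(\xi\pm\varepsilon\,b(\xi/h)\big).$$

Assumptions (A1) and (A2) hold with $J\le C$. The argument of $\tanh$ has slope at least $\frac12$ and vanishes at $\xi=\mp\varepsilon$. Both outputs can be selected by weights in $W$ only when $|\xi|\le1$. Hence rewards are ordered by $w^*=\pm\varepsilon$ with the constant $a=\mathrm{sech}^2(2)/8$, and $\lambda\ge1/C$.

The two means differ by at most $\varepsilon/2$, and only when $|\xi|\le2h$. The Kullback–Leibler divergence between the two laws of $T$ full-feedback rounds is thus at most $CT\varepsilon^2h=Cc^2$. For small $c$, their total variation distance is at most $\frac12$.

On both instances $y_{w^*}$ is optimal for every input. When $|\xi_t|\le\varepsilon/2$, which has probability at least $\varepsilon/C$, the instances have different optimal outputs, and a mistake costs at least $\varepsilon/C$. Given such a $\xi_t$, the two mistake probabilities sum to at least $\frac12$. The two regrets therefore sum to at least $T\varepsilon^2/C$, which proves (c). ∎

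In this construction $V_\pm'(0)=\pm\tanh(\varepsilon)/(4\sqrt{2\pi})$. Taking $T=n$ shows that no logging policy improves the rate in Theorem 1(c) either.

## 4 Experimental Evidence

We report no new experiments. Lawrence et al. (2017a) compared deterministic and stochastic logging on two domain adaptation tasks. With double control and an optimized $\hat c$, their test gains were 2.02 against 2.09 BLEU on TED talks, and 1.13 against 0.95 BLEU on News. This near-equality is consistent with our results. It does not test them directly, because those experiments take many gradient steps on one log with a fixed $\alpha$.

## 5 Discussion

We showed that near-ties between the best and second-best output give a deterministic decoder the exploration that gradient learning needs. The DPM gradient concentrates on these near-ties by itself. Neither this gradient nor the estimator (8) normalizes over the log, so both avoid the memory bottleneck for neural models that Lawrence et al. (2017b) point out.

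The results require exact decoding and the input diversity in (A1). They do not say that one deterministic log can evaluate a distant policy, and Theorem 3 relies on both ordered rewards and redeployment. The equality of constants in Theorem 2 is proved for Lipschitz rewards and a known input distribution. For smoother rewards or an unknown input distribution, we proved equality of rates only. The exact price of determinism in those cases remains open, as does an extension to beam search.

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86.

Bastani, H., Bayati, M., and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67.

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35.

Dong, Y. and Lewbel, A. (2015). Identifying the effect of changing the policy threshold in regression discontinuity models. *Review of Economics and Statistics*, 97.

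Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22.

Ghosh, A. and Wager, S. (2025). Non-parametric causal inference in dynamic thresholding designs. arXiv:2512.15244.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica*, 60.

Kannan, S., Morgenstern, J., Roth, A., Waggoner, B., and Wu, Z. S. (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.

Kim, S.-J. and Oh, M. (2024). Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. *NeurIPS*.

Kluger, D. M. and Owen, A. B. (2023). Kernel regression analysis of tie-breaker designs. *Electronic Journal of Statistics*, 17.

Langford, J., Strehl, A., and Wortman, J. (2008). Exploration scavenging. *ICML*.

Lansdell, B. J. and Kording, K. P. (2023). Neural spiking for causal inference and learning. *PLoS Computational Biology*, 19.

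Lawrence, C., Sokolov, A., and Riezler, S. (2017a). Counterfactual learning from bandit feedback under deterministic logging: A case study in statistical machine translation. *EMNLP*.

Lawrence, C., Gajane, P., and Riezler, S. (2017b). Counterfactual learning for machine translation: Degeneracies and solutions. arXiv preprint.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics*, 3.

McAllester, D., Hazan, T., and Keshet, J. (2010). Direct loss minimization for structured prediction. *NIPS*.

Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica*, 7.

Narita, Y., Okumura, K., Shimizu, A., and Yata, K. (2023). Counterfactual learning with general data-generating policies. *AAAI*.

Röglin, H. and Teng, S.-H. (2009). Smoothed analysis of multiobjective optimization. *FOCS*.

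Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8.

Tanaka, K. et al. (2026). Off-policy evaluation for ranking policies under deterministic logging policies. arXiv:2603.21485.
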